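# A Competitive Test for Uniformity of Monotone Distributions in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $n$ samples distinguish a monotone distribution from the uniform one when both are known. Acharya, Jafarpour, Orlitsky and Suresh showed that on an interval, not knowing the monotone distribution raises the cost to $\Theta(n\sqrt{\log n})$. We determine the cost on the $d$-dimensional cube for all $n$ and $d$, up to a factor $e^{o(d)}$ that does not depend on $n$. It is $\Theta(n\log^{d/2}n)$ for every fixed $d$. When $d\sim\alpha\ln n$ it is $n^{\gamma(\alpha)+o(1)}$, for an explicit exponent $\gamma(\alpha)$ that rises from $1$ to $2$.

## 1 INTRODUCTION

A risk seldom depends on one factor alone. A disease may become more frequent with each of several exposures, and a machine may fail more often with heat, load and age. The factors can interact in unknown ways, and the first question is whether they matter at all. We determine how much data it costs to answer this question without knowing the interaction.

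We consider densities on $(0,1)^d$, and write $u\equiv1$ for the uniform one. A function is *decreasing* if it is non-increasing in every coordinate. It is *monotone* if reflecting some coordinates, $x_i\mapsto1-x_i$, makes it decreasing. Let $\mathcal M_d^-$ be the set of monotone non-uniform densities.

A *test* $t$ maps a sequence of independent samples to `uni` or `non`. For $f\in\mathcal M_d^-$, let $N^t(f)$ be the least sample size from which on $t$ errs with probability $<1/3$ under both $f$ and $u$. Let

$$N^*(f)\stackrel{\rm def}{=}\min_tN^t(f).$$

This is the benchmark of (Acharya et al., 2013): the number of samples needed by a genie who is told that the density is $f$ or $u$. For $d=1$, they proved that one test can achieve $\mathcal O(N^*\sqrt{\log N^*})$ for all $f$, and that this order is optimal. Two examples show what changes when $d>1$.

**Example 1.** *Let $B=\prod_i(0,b_i]$ be a corner box of volume $|B|\le1/2$, and let $f=1+\delta(1_B-|B|)$ with $0<\delta\le1$. The genie counts the samples in $B$, and $N^*(f)=\Theta(1/(\delta^2|B|))$. For fixed $d$, there are about $\log^dn$ dyadic corner boxes of volume at least $1/n$. A competitive test must handle a deviation spread over any of them.*

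**Example 2.** *Pair up the coordinates, and let $A$ consist of the points with at least one coordinate $\le1/2$ in every pair. Then $1_A$ is decreasing, yet every corner box has $|A\cap B|^2\le(3/4)^{d/2}|A||B|$. So replacing a level set by a box, which is exact when $d=1$, can lose a factor exponential in $d$. For $d\sim\ln n$, that factor is a power of $n$.*

To state the result, let

$$K_\beta\stackrel{\rm def}{=}\frac{(1+\beta)^2}{4\beta},\qquad \Phi(n,d)\stackrel{\rm def}{=}\min_{0<\beta\le1}\big(n^2K_\beta^d\big)^{\frac1{2-\beta}}.$$

In Theorem 12 we give a single test $t_c$ such that for every $f\in\mathcal M_d^-$,

$$N^{t_c}(f)\le e^{o(d)}\,\Phi(N^*(f),d).$$

Here $e^{o(d)}$ is a finite number that depends only on $d$. In Theorem 16 we show that for all $n,d$ and every test $t$, some $f\in\mathcal M_d^-$ with $N^*(f)\le n$ has

$$N^t(f)=\Omega\big(d^{-5}\,\Phi(n,d)\big).$$

The optimal competitive sample complexity, as $n\to\infty$, is therefore as follows.

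| Dimension | Samples |
|---|---|
| $d$ fixed | $\Theta(n\log^{d/2}n)$ |
| $1\ll d\ll\ln n$ | $n\big((\frac e4+o(1))\frac{\ln n}{d}\big)^{d/2}$ |
| $d\sim\alpha\ln n$ | $n^{\gamma(\alpha)+o(1)}$, where $\gamma(\alpha)=\min_{0<\beta\le1}\frac{2+\alpha\ln K_\beta}{2-\beta}$ |
| $\ln n\ll d\le n^{o(1)}$ | $n^{2+o(1)}$ |

For instance, $\gamma(1)\approx1.372$. For the first two rows, write $\ln(\Phi/n)=\min_\beta(\beta\ln n+d\ln K_\beta)/(2-\beta)$. Bound it above by taking $\beta=d/\ln n$, and below by using $K_\beta\ge1/(4\beta)$ and $2-\beta\le2$. The last row also uses the bound $\mathcal O(d^3n^2)$ in Theorem 12.

The case $d=1$ recovers both bounds of (Acharya et al., 2013). Our results concern samples only, and we make no claim that $t_c$ is computationally efficient.

## 2 RELATED WORKS

The closest work is (Acharya et al., 2013). From it we take the benchmark, the exponentially shrinking bins, and the idea of hiding a perturbation at randomly chosen scales. (Wei et al., 2019) found a corresponding square-root-logarithmic rate for testing a Gaussian mean against the one-dimensional monotone cone.

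In higher dimensions, earlier work treats the worst density at $\ell_1$ distance $\epsilon$ from uniform. (Rubinfeld and Servedio, 2009) showed that $\widetilde\Theta(d)$ samples are needed on the Boolean cube for constant $\epsilon$. Our lower bound adapts their decomposition of a product distribution into random subcubes. (Adamaszek et al., 2010) obtained $\mathcal O(d/\epsilon^2)$ on the continuous cube. For unknown coordinate directions, (Lee et al., 2026) obtained $\widetilde\Theta(d^{3/2})$ on the Boolean cube for constant $\epsilon$. Since $\epsilon$ can be of order $1/N^*(f)$, these guarantees are quadratic in $N^*(f)$. We know of no earlier tight competitive bound for any $d\ge2$.

Our main tool is Theorem 9, which replaces boxes by a small dictionary of functions at a subexponential loss. Its proof uses the regularization of (Lasry and Lions, 1986). It also uses the fact that Langevin dynamics reaches small relative Fisher information even when it does not mix, see (Balasubramanian et al., 2022) and (Liu et al., 2024). The latter also transfers local stationarity from one Markov chain to another, as we do in Step 3 of Lemma 6. Lemma 5 is an inequality of Pólya–Knopp type, and Lemma 8 is a variant of the entropy continuity bounds of (Polyanskiy and Wu, 2016).

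## 3 PRELIMINARIES

### 3.1 Error bounds

Unless indicated otherwise, integrals are over the cube with Lebesgue measure. Let

$$\lambda(y)\stackrel{\rm def}{=}\min(y,y^2),\qquad\Delta(f)\stackrel{\rm def}{=}\int\lambda(|f-1|).$$

**Lemma 3.** $\frac1{9\Delta(f)}<N^*(f)\le\lceil14/\Delta(f)\rceil$.

*Proof.* Pointwise, $\lambda(|f-1|)/6\le(\sqrt f-1)^2\le\lambda(|f-1|)$. Hence $H^2=\frac12\int(\sqrt f-1)^2$ lies in $[\Delta/12,\Delta/2]$. With $n$ samples, the total variation distance is at most $\sqrt{2nH^2}$, and it must exceed $1/3$ for a test to succeed. Conversely, the two errors of the likelihood ratio test sum to at most $(1-H^2)^n\le e^{-n\Delta/12}$. □

### 3.2 Monotone functions

Harris' inequality (Harris, 1960) states that $\int\psi\varphi\ge\int\psi\int\varphi$ for decreasing $\psi$ and $\varphi$, one bounded and the other integrable. The first part of the next lemma is a version of the inequality behind the $\ell_1$ tests of Section 2.

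**Lemma 4.** *(a) If $\varphi$ is decreasing and $\int\varphi=0$, then $\int|\varphi|\le4\int\varphi\sum_i(1-x_i)$.*

*(b) If $0\le\chi\le c1_B$ for a corner box $B$, there is a decreasing function $\Pi\chi$ with $0\le\Pi\chi\le c1_B$ and $\int(\Pi\chi)^2\le\int\chi^2$, such that $\int g\,\Pi\chi\ge\int g\chi$ for all bounded decreasing $g$.*

*Proof.* (a) Let $E_i$ average over $x_i$. Telescoping gives $\int|\varphi|\le\sum_i\int|\varphi-E_i\varphi|$. In one variable,

$$\int|1_{(0,b]}-b|=2b(1-b)=4\int1_{(0,b]}\cdot(\tfrac12-x).$$

Integrating over level sets gives $\int|\varphi-E_i\varphi|\le4\int\varphi\cdot(\frac12-x_i)$.

(b) Let $\Pi$ be the $L^2$ projection onto the closed convex cone of decreasing functions. Both integral inequalities hold for the projection onto any such cone. Clipping $\Pi\chi$ to $[0,c1_B]$ keeps it decreasing and does not increase its distance from $\chi$, so clipping leaves it unchanged. □

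We often use the coordinates $s_i=-\ln x_i$, and write $[s]=\sum_is_i$. The corner box $B_s=\{x:x_i\le e^{-s_i}\ \forall i\}$ has volume $e^{-[s]}$. A *down-set* is a set with a decreasing indicator, so it is closed under increasing $s$. For $\theta\in[\frac12,1)$, let

$$w(x)\stackrel{\rm def}{=}\prod_i\theta x_i^{\theta-1},\qquad\omega(s)\stackrel{\rm def}{=}\theta^de^{-\theta[s]},$$

so that $w\,dx=\omega\,ds$.

A *$\theta$-noise* $V\in\mathbb R_+^d$ has independent coordinates. Each is $0$ with probability $\theta$, and is otherwise exponential with rate $\theta$. Thus $EV_i=(1-\theta)/\theta\le1$ and $\mathrm{var}[V_i]\le4$.

**Lemma 5.** *Let $F>0$ be continuous, with $|\ln F|$ of polynomial growth, and let $r(s)=\exp E\ln F(s+V)$. Then*

$$\int_{\mathbb R_+^d}r^{1/\theta}e^{-[s]}ds\le\Big(\int_{\mathbb R_+^d}F\omega\,ds\Big)^{1/\theta}.$$

*Proof.* Assume the right side is finite. For $d=1$, let $H(s)=\int_s^\infty F\omega$. By Jensen's inequality, $r\le F^\theta(e^{\theta s}H)^{1-\theta}$. Hence $r^{1/\theta}e^{-s}\le-(H^{1/\theta})'$, and we integrate.

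For $d>1$, Hölder's inequality shows that the $L^{1/\theta}$ norm of a geometric mean is at most the geometric mean of the norms. Apply this to the mean over $V_1$ and the norm over $s_2,\dots,s_d$. Then use induction in $s_2,\dots,s_d$, followed by the case $d=1$ in $s_1$. □

### 3.3 Simulation

We show that after a small reweighting and the addition of noise, any distribution splits into pieces that can be simulated by Lipschitz functions of Gaussians.

Write $h$ for differential entropy, $D$ for relative entropy, and $W_2$ for the quadratic Wasserstein distance. Let $\|X\|=(E|X|^2)^{1/2}$ and $\mathcal G_\rho=N(0,\rho^2I)$. For a law $Q$ with density $q$, let $\mathrm{FI}(Q)=E_Q|\nabla\ln q|^2$. We use the following standard facts, see (Bakry et al., 2014).

If $P$ has density $p$ with respect to $\mathcal G_1$, Talagrand's inequality and the logarithmic Sobolev inequality give

$$W_2(P,\mathcal G_1)^2\le2D(P\|\mathcal G_1)\le E_P|\nabla\ln p|^2.\tag1$$

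If $q$ is the density of $Q*\mathcal G_\rho$ on $\mathbb R^d$, then

$$\nabla^2\ln q\succeq-\frac I{\rho^2},\qquad\mathrm{FI}(Q*\mathcal G_\rho)\le\frac d{\rho^2},\qquad h(Q*\mathcal G_\rho)\le h(Q)+\frac{\rho^2}2\mathrm{FI}(Q).\tag2$$

Let $\mathcal L(k,L)$ be the set of images of the standard Gaussian under $L$-Lipschitz maps $\mathbb R^{kd}\to\mathbb R^d$.

**Lemma 6.** *For $\sigma,\delta\in(0,1]$ there are $k$ and $L$, independent of $d$ and $\theta$, with the following property. For every compactly supported law $\nu$ on $\mathbb R^d$, there are random vectors $X,Y,Z,V,G$ such that, with $Q_Y$ the law of $Z$ given $Y$:*

1. *$D(P_X\|\nu)\le\delta d$, and $X$ and $Y$ are independent given $Z$.*
2. *$V$ is a $\theta$-noise, $G\sim\mathcal G_1$, the three objects $V,G,(X,Y)$ are independent, and $\|Z-X-V-\sigma G\|\le\delta\sqrt d$.*
3. *$h(Z)$ and $h(Z|Y)$ are finite, and $E\,\mathrm{FI}(Q_Y)\le3d/\sigma^2$.*
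4. *$E\inf_{Q\in\mathcal L(k,L)}W_2(Q_Y,Q)^2\le\delta^2d$.*

*Proof.* The map $\zeta_\infty(y)=\frac1\theta\ln_+\frac{1-\theta}{P(N(0,1)>y)}$, applied to each coordinate, turns a standard Gaussian into a $\theta$-noise. It vanishes for $y\le0$, and its derivative is at most $2(y+1)$ for $y>0$. Let $\zeta(y)=\zeta_\infty(\min(y,M))$, with $M=M(\delta)$ so large that $\|\zeta(G)-\zeta_\infty(G)\|\le\delta\sqrt d/2$.

Start with independent $X\sim\nu$ and $G_1,G_2\sim\mathcal G_1$, and put

$$U=(X+\zeta(G_1))/\sigma,\qquad Z'=U+G_2,\qquad Z=\sigma Z'.$$

The vector $U$ is bounded, and is $\Lambda$-Lipschitz in $G_1$ with $\Lambda=2(M+1)/\sigma$. Let $\tau\le\min(\delta,1/100)$ be a positive number that depends only on $\sigma$ and $\delta$. It is fixed in Step 3.

**Step 1: reweighting.** Let $e^F$ be the density of $Z'$. Given $Z'=y$, the vector $U$ has mean $y+\nabla F(y)$ and covariance $I+\nabla^2F(y)\succeq0$. Therefore

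$$F_\tau(z)\stackrel{\rm def}{=}\min_y\Big\{F(y)+\frac{|z-y|^2}{2\tau}\Big\}$$

has a unique minimizer $\hat z$. Define the following functions of $z$:

$$b=\nabla F_\tau(z)=\nabla F(\hat z)=\frac{z-\hat z}\tau,\qquad\Sigma=I+\nabla^2F(\hat z),\qquad J=\frac{\partial\hat z}{\partial z}=\big((1-\tau)I+\tau\Sigma\big)^{-1}.$$

Then $\nabla b=(\Sigma-I)J=(I-J)/\tau$, so $b$ is $1/\tau$-Lipschitz. Its higher derivatives are bounded because $U$ is bounded.

Since $\nabla^2F\succeq-I$, we have $F-\tau|\nabla F|^2\le F_\tau\le F$. By (2) and Jensen's inequality, $c=\int_{\mathbb R^d}e^{F_\tau}$ lies in $[e^{-\tau d},1]$.

Reweight the law of $(X,G_1,G_2)$ by $\ell(U,Z')$, where

$$\ell(\xi,z)=c^{-1}\exp\Big(\tfrac12|z-\xi|^2-\tfrac12|\hat z-\xi|^2+\tfrac\tau2|b|^2\Big).$$

All expectations below refer to the new law. Under it, $Z'$ has density $\pi=e^{F_\tau}/c$. The new law of $U$ given $Z'=z$ is its old law given $Z'=\hat z$, so it has mean $\hat z+b$ and covariance $\Sigma$. It follows that

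$$E\ln\ell=-\ln c-\tfrac{\tau(1-\tau)}2E|b|^2\le\tau d.$$

This gives $D(P_X\|\nu)\le\tau d$. By (1), it also gives

$$E\,\mathrm{tr}\,\Sigma+(1-\tau)^2E|b|^2=E|G_2|^2\le(1+\sqrt{2\tau})^2d,$$

and hence

$$E\,\mathrm{tr}\,\Sigma+E|b|^2\le(1+4\sqrt\tau)d\le2d.\tag3$$

Next we show that $\ln\ell$ has a small gradient. Differentiating,

$$\nabla_\xi\ln\ell=-\tau b,\qquad\nabla_z\ln\ell=\tau b+(I-J)(\hat z+b-\xi).$$

The matrices $\Sigma$ and $J$ commute, $0\preceq\tau J\Sigma\preceq I$, and $(\Sigma-I)(I-J)=\tau(\Sigma-I)^2J\succeq0$. Thus

$$(I-J)^2\Sigma=(\Sigma-I)(I-J)\cdot\tau J\Sigma\preceq(\Sigma-I)(I-J)=\Sigma-I-\nabla b.$$

Integration by parts against $\pi$ gives $E\,\mathrm{tr}\,\nabla b=-E|b|^2$. So (3) implies $E\,\mathrm{tr}[(I-J)^2\Sigma]\le4\sqrt\tau d$, and

$$E|\nabla_\xi\ln\ell|^2+E|\nabla_z\ln\ell|^2\le5\sqrt\tau\,d.\tag4$$

**Step 2: splitting.** Let $Z_t$ be the stationary diffusion $dZ_t=b(Z_t)dt+\sqrt2\,dW_t$, whose marginal law is $\pi$. Let $p_t(y,\cdot)$ be its transition density with respect to $\pi$. The entropy dissipation identity (Bakry et al., 2014, Section 5.2), averaged over $Z_0$, reads

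$$\frac d{dt}h(Z_t|Z_0)=E|\nabla_z\ln p_t(Z_0,Z_t)|^2.$$

By (3), $\|Z_t-Z_0\|\le(t+\sqrt t)\sqrt{2d}$. Hence $h(Z_t|Z_0)\le d\ln(12t)$ for $t\ge1$. By Girsanov's theorem, the law of $Z_1$ given $Z_0$ has expected relative entropy at most $E|b|^2/4$ from $N(Z_0,2I)$. This Gaussian density is at most $1$, so $h(Z_1|Z_0)\ge-d$. Consequently, for some $T_0$ depending only on $\tau$, there is a $T\in[1,T_0]$ with

$$E|\nabla_z\ln p_T(Z_0,Z_T)|^2\le\tau d.\tag5$$

Set $Y=Z_0$ and $Z'=Z_T$. Draw $(X,G_1,G_2)$ from its reweighted law given $Z'$, independently of $Y$. This proves item 1. Item 3 follows from (3) and (5), since the log-density of $Z'$ given $Y$ has gradient $b+\nabla_z\ln p_T$.

For item 4, run the Euler scheme from $Y$ with $k$ steps of length $T/k$ and the same Brownian motion. Given $Y$, its output is a $\sqrt{2T}e^{T/\tau}$-Lipschitz function of $kd$ standard Gaussians. Its errors $e_j$ satisfy

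$$\|e_{j+1}\|\le\Big(1+\frac T{k\tau}\Big)\|e_j\|+\frac T{k\tau}\sup_{t\le T/k}\|Z_t-Z_0\|.$$

So $\|e_k\|\le e^{T_0/\tau}(T_0/k+\sqrt{T_0/k})\sqrt{2d}$, which is at most $\delta\sqrt d$ for large $k$.

**Step 3: fresh noise.** Given $(X,Y)$, the pair $(G_1,G_2)$ has density proportional to $\ell(U,Z')p_T(Y,Z')$ with respect to the standard Gaussian on $\mathbb R^{2d}$. By (4), (5) and the chain rule, the gradient of the logarithm of this density has mean square at most $C(\Lambda)\sqrt\tau d$.

By (1), conditionally on $(X,Y)$ we can couple $(G_1,G_2)$ with a standard Gaussian pair $(G_1^*,G)$, at overall mean square distance at most $C(\Lambda)\sqrt\tau d$. The new pair is independent of $(X,Y)$. Put $V=\zeta_\infty(G_1^*)$. Then

$$Z-X-V-\sigma G=\big(\zeta(G_1)-\zeta(G_1^*)\big)+\sigma(G_2-G)+\big(\zeta(G_1^*)-\zeta_\infty(G_1^*)\big),$$

and item 2 holds once $\tau$ is small enough. □

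The simulated laws can be approximated from a short list.

**Lemma 7.** *Given $k,L,\delta$, there is a $c$ such that for $d\ge c$ there is a set $\mathcal N$ of at most $\exp(d^c)$ laws, supported in $\{|z|\le(L+1)\sqrt d\}$, with the following property. Every member of $\mathcal L(k,L)$ is within $W_2$ distance $\delta\sqrt d$ of a $\mathbb Z^d$-translate of a member of $\mathcal N$.*

*Proof.* Let $H$ be an $L$-Lipschitz map, translated by an integer vector so that $|EH|\le\sqrt d$. Its Jacobian has rank at most $d$, so its Hermite components $H_j$ satisfy $\sum_jj\|H_j\|^2\le L^2d$. Hence $\|H\|\le(L+1)\sqrt d$, and truncating at degree $j_0=\lceil9L^2/\delta^2\rceil$ changes $H$ by at most $\delta\sqrt d/3$.

The truncations lie in a ball of radius $(L+1)\sqrt d$ in a space of dimension at most $d(kd+1)^{j_0}$. Take a $\delta\sqrt d/3$-net of this ball, of size at most $(1+6(L+1)/\delta)^{d(kd+1)^{j_0}}$. Compose its members with the projection of $\mathbb R^d$ onto $\{|z|\le(L+1)\sqrt d\}$, and let $\mathcal N$ consist of the resulting laws.

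The projection is a contraction. It moves $H$ by at most $L$ in $L^2$, because $\mathrm{var}[|H|]\le L^2$ by the Gaussian Poincaré inequality. Finally, $L\le\delta\sqrt d/3$ for large $d$. □

**Lemma 8.** *Let $P,Q,Q'$ have finite second moments, with $W_2(P,Q'),W_2(Q,Q')\le W$. Let $q$ be the density of $Q'*\mathcal G_\rho$. Then*

$$\int\ln q\;d(P*\mathcal G_\rho)\ge-h(Q)-\frac{\rho^2}2\mathrm{FI}(Q)-\frac{2W\sqrt d}\rho-\frac{W^2}{\rho^2}.$$

*Proof.* Let $\varepsilon=W\sqrt d/\rho+W^2/(2\rho^2)$. By (2),

$$\ln q(z')\ge\ln q(z)+\langle\nabla\ln q(z),z'-z\rangle-\frac{|z'-z|^2}{2\rho^2}.$$

Average over an optimal coupling of $z\sim Q'*\mathcal G_\rho$ and $z'\sim P*\mathcal G_\rho$. Cauchy–Schwarz and (2) give $\int\ln q\,d(P*\mathcal G_\rho)\ge-h(Q'*\mathcal G_\rho)-\varepsilon$.

Apply the same bound with $(Q',Q)$ in place of $(P,Q')$. Since relative entropy is nonnegative, it gives $h(Q'*\mathcal G_\rho)\le h(Q*\mathcal G_\rho)+\varepsilon$. The last part of (2) completes the proof. □

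### 3.4 A dictionary for down-sets

For $a\in\mathbb Z_{\ge0}^d$, let the *bin* $\mathcal I_a\subseteq B_a$ consist of the points with $s\in a+[0,3d)^d$. The bins overlap.

**Theorem 9.** *There are integers $\Gamma=\Gamma_d\ge1$ with $\Gamma_d=e^{o(d)}$ such that the following holds for all $d$ and $\theta\in[\frac12,1)$. For each $a\in\mathbb Z_{\ge0}^d$ there is a set $\mathcal R_a$ of at most $e^\Gamma$ functions such that:*

*(a) Every $r\in\mathcal R_a$ satisfies $0\le r\le e^\Gamma|B_a|^{-\theta}1_{\mathcal I_a}$ and $\int r^{1/\theta}\le1$.*

*(b) For every down-set $A$, every $v>0$, and every finite absolutely continuous measure $\nu$ carried by $\{w\le ve^{-d(1-\theta)^2/\theta}\}$,*

$$\nu(A)\le\Gamma\cdot\sup_{a,\;r\in\mathcal R_a}\int r\,d\nu\cdot\int_A\min(w,v).$$

*Proof.* Let $\Gamma_d$ be the least positive integer that works for all $\theta$, and let $S$ denote the supremum in (b). By restriction, normalization and inner regularity, it suffices to treat probability measures $\nu$ with compact support in $A$. We work in the coordinates $s$.

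**Finiteness of $\Gamma_d$.** Let $C_a=a+[0,1)^d$, and put $r_a=e^{\theta[a]}1_{C_a}$ in $\mathcal R_a$. It satisfies (a). If $\nu(C_a)>0$, then $C_{a+\mathbf 1}\subseteq A$, and $w\le e^dv$ on $C_{a+\mathbf 1}$. Hence

$$\nu(C_a)\le Se^{-\theta[a]}\le(2e^3)^dS\int_{C_{a+\mathbf 1}}\min(w,v)\,dx.$$

Summing over $a$ shows that $\Gamma_d$ is finite.

Now fix $\sigma\in(0,\frac14]$. It remains to show that $\ln\Gamma_d\le\mathcal O(\sqrt\sigma\ln\frac1\sigma)\,d$ for all $d\ge d_0(\sigma)$, with an absolute implied constant.

**The dictionary.** Let $\rho=\sigma^2$ and $\delta=\sigma^3$. Take $k,L$ from Lemma 6 and $\mathcal N$ from Lemma 7. Let $Q$ be the translate by $j\in\mathbb Z^d$ of a member of $\mathcal N$, and let $q$ be the density of $Q*\mathcal G_\rho$. Define

$$\tilde q(s)=\exp E\ln q\big(s+\sqrt{\sigma^2+\rho^2}\,G\big),\qquad r_Q(s)=\exp E\ln\frac{\tilde q(s+V)}{\omega(s+V)}.$$

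Jensen's inequality gives $\int_{\mathbb R^d}\tilde q\,ds\le1$, so $\int r_Q^{1/\theta}dx\le1$ by Lemma 5. Also,

$$\ln q(z)\le d\ln\tfrac1\rho-\tfrac12\big(|z-j|-(L+1)\sqrt d\big)_+^2.$$

The right side is concave in $z$. So for some $C=C(\sigma)$,

$$r_Q(s)\le\exp\Big(\theta[s]+Cd-\tfrac12(|s-j|-C\sqrt d)_+^2\Big).\tag6$$

Restrict $r_Q$ to $\{s\ge0:|s-j|\le d\}$. If this set is nonempty, add the restriction to $\mathcal R_a$, where $a_i=\max(j_i-d,0)$. It is supported in $\mathcal I_a$ and bounded by $e^{Cd+3d^2}|B_a|^{-\theta}$. Each $\mathcal R_a$ now has at most $1+(2d+1)^d\exp(d^c)$ members. For large $d$, the size bound and (a) therefore hold whenever $\Gamma\ge e^{\sigma d}$.

By (6), for large $d$ the discarded part of $r_Q$ is at most

$$\sum_{a:\,|a-j|\ge d/2}e^{(C+1)d-|a-j|^2/8}\,r_a,$$

and these coefficients sum to at most $1$. Thus $\int r_Q\,d\nu\le2S$ for every $Q$.

**A lower bound on $S$.** Apply Lemma 6 to $\nu$. Let $Q'_Y$ be a translate of a member of $\mathcal N$ nearest to $Q_Y$, and let $P_Y$ be the law of $X+V+\sigma G$ given $Y$. Then

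$$\|W_2(Q_Y,Q_Y')\|\le2\delta\sqrt d,\qquad\|W_2(P_Y,Q_Y)\|\le\delta\sqrt d.$$

Apply Lemma 8 to $(P_Y,Q_Y,Q'_Y)$ and average over $Y$. Using item 3 of Lemma 6 and the fact that $\ln\omega$ is affine,

$$E\ln r_{Q'_Y}(X)\ge-h(Z|Y)-E\ln\omega(X+EV)-\mathcal O(\sigma)d.$$

By item 1 and data processing,

$$E\,D(P_{X|Y}\|\nu)=I(X;Y)+D(P_X\|\nu)\le h(Z)-h(Z|Y)+\delta d.$$

Now use $\ln\int r\,d\nu\ge E_P\ln r-D(P\|\nu)$ with $P=P_{X|Y}$ and $r=r_{Q'_Y}$. Averaging over $Y$ gives

$$\ln(2S)\ge-h(Z)-E\ln\omega(X+EV)-\mathcal O(\sigma)d.\tag7$$

**Comparison with $A$.** We have $X+V\in A$ and $E|Z-X-V|_1\le2\sigma d$. Let

$$\xi_i=\big\lfloor|Z_i-X_i-V_i|/\sqrt\sigma\big\rfloor,\qquad Z^+=Z+\sqrt\sigma(\xi+\mathbf 1).$$

Then $Z^+\ge X+V$, so $Z^+\in A$. Moreover, $E|Z^+-X-V|_1\le5\sqrt\sigma d$.

The $\xi_i$ are nonnegative integers with $\sum_iE\xi_i\le2\sqrt\sigma d$. Comparison with geometric variables bounds the Shannon entropy of $\xi$ by $\mathcal O(\sqrt\sigma\ln\frac1\sigma)d$. Since $h(Z|\xi)=h(Z^+|\xi)$,

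$$h(Z)\le h(Z^+)+\mathcal O(\sqrt\sigma\ln\tfrac1\sigma)d.\tag8$$

Let $\bar\omega(s)=\min(\omega(s),ve^{-[s]})$, so that $\bar\omega\,ds=\min(w,v)\,dx$. Its logarithm is a $1$-Lipschitz function of $[s]$. Shifting $s$ by $EV$ multiplies $w$ by $e^{d(1-\theta)^2/\theta}$, so the assumption on $\nu$ gives $\bar\omega(X+EV)=\omega(X+EV)$. Also $E|[V-EV]|\le2\sqrt d$. As $Z^+\in A$, Jensen's inequality gives

$$\ln\int_A\bar\omega\,ds\ge h(Z^+)+E\ln\bar\omega(Z^+)\ge h(Z^+)+E\ln\omega(X+EV)-5\sqrt\sigma d-2\sqrt d.$$

Adding (7) and using (8), for large $d$,

$$\ln\Big(S\int_A\min(w,v)\,dx\Big)\ge-\mathcal O(\sqrt\sigma\ln\tfrac1\sigma)d.$$

This is (b) with the required $\Gamma$. No constant depended on $\theta$. □

## 4 UPPER BOUND

### 4.1 Test

We first describe a basic test on $m\ge2$ samples. Let

$$R=R(m)\stackrel{\rm def}{=}\min_{0<\beta\le1}\big(m^\beta K_\beta^d\big)^{1/2}\in[1,\sqrt m].$$

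From now on $\beta$ is the minimizer, $K=K_\beta$, and $\theta=(1+\beta)/2$. Then $\int w^2=K^d$. Differentiating in $\beta$ shows that $\beta<1$ and

$$\beta\ln m=d\,\frac{1-\theta}\theta.\tag9$$

In particular $\ln m\le d/\beta\le4dK$, so

$$(1+d\ln m)^d\le(5d^2)^dR^2.\tag{10}$$

A *probe* is a decreasing function $\psi$ with $0\le\psi\le1$ and $m\int\psi^2\le1$. With $v=\sqrt{mK^d}$, the two *global* probes are

$$\psi_1=\frac1{d\sqrt m}\sum_i(1-x_i),\qquad\psi_2=\min(w/v,1).$$

Let $\mathcal A=\{a\in\mathbb Z_{\ge0}^d:m|B_a|\ge1\}$. For $r\in\mathcal R_a$, let $\chi_r=\min(m^{-\theta}r,1)$. The *local* probes at $a\in\mathcal A$ are

$$\psi_a^0=\frac{1_{B_{a+3d\mathbf 1}}}{\sqrt{m|B_a|}}\qquad\text{and}\qquad\Pi\chi_r,\quad r\in\mathcal R_a.$$

They are probes by Lemma 4(b), since $m\int\chi_r^2\le m\int\chi_r^{1/\theta}\le1$. By Theorem 9(a), every local probe at $a$ satisfies

$$\psi\le e^\Gamma1_{B_a}/\sqrt{m|B_a|}.\tag{11}$$

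Let $\Psi$ be the list of all local probes, with multiplicity. Put $\kappa=300(\Gamma+d^2)$ and $\eta=e^{-6d^2}R$.

> **Basic test**
>
> Input: samples $X_1,\dots,X_m$ and a sign $\epsilon\in\{-1,1\}$
>
> for each probe, let $S_\psi=\epsilon\big(\sum_j\psi(X_j)-m\int\psi\big)$
>
> let $T=\sum_{\psi\in\Psi}(S_\psi-\kappa)_+^2$
>
> if $S_{\psi_1}\ge300$ or $S_{\psi_2}\ge300$ or $T\ge E_u[T]+\eta$, return `non`
>
> else return `uni`

The test $t_c$ divides its samples into $2d+3$ batches of a common size $m$, and discards the remainder. For each of the $2^{d+1}$ choices of a sign and a set of reflected coordinates, it runs the basic test on every batch. It returns `non` if some choice yields a majority of `non`. Otherwise, or if $m<2$, it returns `uni`.

### 4.2 Bounds on the distance

Fix $f\in\mathcal M_d^-$. Choose the sign $\epsilon$ so that $\varphi=\epsilon(f-1)$ and $g=\varphi_+$ satisfy $\int\lambda(g)\ge\Delta(f)/2$. Then reflect coordinates so that $\varphi$ is decreasing. Let

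$$\mu_\psi\stackrel{\rm def}{=}E_f[S_\psi]=m\int\psi\varphi,$$

which is nonnegative by Harris' inequality. Call $\psi\in\Psi$ *heavy* if $\mu_\psi\ge4\kappa$, and let $H=\sum_{\psi\text{ heavy}}\mu_\psi^2$. The next lemma shows that $f$ is close to uniform if the probes have small means.

**Lemma 10.** *If $\mu_{\psi_1},\mu_{\psi_2}<1200$ and $H<128\eta$, then $m\Delta(f)\le400\,\Gamma d^2\kappa^2R$.*

*Proof.* By Lemma 4(a), $\int\varphi_-=\frac12\int|\varphi|\le2d\mu_{\psi_1}/\sqrt m$. The function $-\varphi_-$ is decreasing, and every probe has $\int\psi\le1/\sqrt m$. So for each probe that is global or not heavy, Harris' inequality gives

$$m\int\psi g\le\mu_\psi+m\int\psi\int\varphi_-\le\mu_\psi+2d\mu_{\psi_1}\le12d\kappa.\tag{12}$$

We bound $m\int\lambda(g)$ on three regions that cover the cube.

The first region is the union of the bins $\mathcal I_a$ that have a heavy probe. On $\mathcal I_a$, the function $\varphi$ is at most its average over $B_{a+3d\mathbf 1}$. That average equals $e^{3d^2}\mu_{\psi_a^0}/\sqrt{m|B_a|}$. Hence $m\int_{\mathcal I_a}g^2\le e^{6d^2}\mu_{\psi_a^0}^2$. The largest mean at $a$ belongs to a heavy probe, so the region contributes at most $e^{6d^2}H\le128R$.

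The second region is $\{w>ve^{-d(1-\theta)^2/\theta}\}$. By (9), on this region $\psi_2\ge m^{-(1-\theta)\beta}\ge1/R$. By (12), it contributes at most $12d\kappa R$.

The third region is the rest. Let $\nu$ have density $\bar g=\min(g,1)$ there and density zero elsewhere. The region contributes $m\int g\,d\nu$. Every $r\in\mathcal R_a$ satisfies $r\le m^\theta\chi_r+m^{\theta-1}r^{1/\theta}$, so

$$\int r\,d\nu\le m^{\theta-1}\Big(m\int\chi_r\,d\nu+1\Big).$$

There are three cases.

- If $a$ has a heavy probe, then $\int\chi_r\,d\nu=0$.
- If $a\notin\mathcal A$, then $m\int\chi_r\,d\nu\le m|B_a|<1$.
- Otherwise, Lemma 4(b) and (12) give $m\int\chi_r\,d\nu\le m\int\bar g\,\Pi\chi_r\le12d\kappa$.

In all cases $\int r\,d\nu\le13d\kappa m^{\theta-1}$. Apply Theorem 9(b) to the down-sets $\{g>y\}$, integrate over $y>0$, and use (12) for $\psi_2$:

$$m\int g\,d\nu\le13\Gamma d\kappa\,m^{\theta-1}v\cdot m\int\psi_2g\le156\,\Gamma d^2\kappa^2m^{\theta-1}v.$$

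Since $m^{\theta-1}v=R$, the three contributions sum to at most $200\,\Gamma d^2\kappa^2R$. □

### 4.3 Proof of competitiveness

**Lemma 11.** *Under $u$, the basic test errs with probability at most $0.05$. Under $f$, with the sign and reflections above, it errs with probability at most $0.05$ if $\max(\mu_{\psi_1},\mu_{\psi_2})\ge1200$ or $H\ge128\eta$.*

*Proof.* **Uniform case:** Each $S_\psi$ has mean $0$ and variance at most $1$. Also $E[e^{S_\psi}]\le\exp(m\int\psi^2)\le e$.

Let $T'$ be $T$ computed from $S'_\psi=S_\psi-\epsilon\psi(X_1)$, which does not depend on $X_1$. Then

$$|T-T'|\le2\sum_{\psi\in\Psi}\psi(X_1)(S'_\psi+1-\kappa)_+,\qquad E(S'_\psi+1-\kappa)_+^2\le2e^{3-\kappa}.$$

The Efron–Stein inequality gives $\mathrm{var}[T]\le mE(T-T')^2$. Apply Minkowski's inequality given $X_1$, and then (11):

$$\mathrm{var}[T]\le8e^{3-\kappa}m\int\Big(\sum_{\psi\in\Psi}\psi\Big)^2\le32e^{3+4\Gamma-\kappa}\sum_{a,a'\in\mathcal A}e^{-|a-a'|_1/2}.$$

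By (10), the last sum is at most $5^d|\mathcal A|\le(25d^2)^dR^2$. The choice of $\kappa$ then gives $\mathrm{var}[T]\le\eta^2/100$. Chebyshev's inequality for the three statistics proves the claim.

**Non-uniform case:** Both $\psi^2$ and $2\psi-\psi^2$ are decreasing, so $0\le m\int\psi^2\varphi\le2\mu_\psi$. Hence $\mathrm{var}_f[S_\psi]\le1+2\mu_\psi$, and

$$P_f(S_\psi<\mu_\psi/2)\le0.01\qquad\text{whenever }\mu_\psi\ge1200.\tag{13}$$

This settles the case of a global probe with mean at least $1200$.

Suppose $H\ge128\eta$. Write $T=T_1+T_0$, where $T_1$ collects the heavy probes. By (13) and Markov's inequality, with probability at least $0.98$ the heavy probes with $S_\psi\ge\mu_\psi/2$ account for at least half of $H$. On that event $T_1\ge H/32$.

Under $u$, we have $E_u[T_1]\le H/(16\kappa^2)$, since each heavy probe contributes at most $1$. So $T_1\le H/64$ with probability at least $0.99$. Combining this with the variance bound,

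$$P_u\big(T_0\ge E_u[T]-\eta-H/64\big)\ge0.98.$$

The indicator of this event, multiplied by $\epsilon$, is decreasing in each sample. Change the law of the samples from $u$ to $f=1+\epsilon\varphi$, one sample at a time. By Harris' inequality, no change lowers the probability of the event. Thus under $f$, with probability at least $0.96$,

$$T\ge E_u[T]-\eta+H/64\ge E_u[T]+\eta.\qquad\square$$

**Theorem 12.** *For every $f\in\mathcal M_d^-$, with $n=N^*(f)$,*

$$N^{t_c}(f)\le e^{o(d)}\,\Phi(n,d),$$

*where the factor $e^{o(d)}$ depends only on $d$. In addition, $N^{t_c}(f)=\mathcal O(d^3n^2)$.*

*Proof.* A majority of $2d+3$ independent runs, each with error at most $0.05$, has error at most $2^{-2d-3}$. So under $u$, the test $t_c$ errs with probability at most $2^{d+1}2^{-2d-3}<1/3$.

Let $C=3600\,\Gamma d^2\kappa^2=e^{o(d)}$, and take any batch size $m\ge C^2\Phi(n,d)$. If $\beta'$ attains the minimum in $\Phi(n,d)$, then $m^{2-\beta'}\ge C^2n^2K_{\beta'}^d$. Therefore $m\ge CnR(m)$, and by Lemma 3,

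$$m\Delta(f)>\frac m{9n}\ge400\,\Gamma d^2\kappa^2R.$$

By Lemmas 10 and 11, for one choice of sign and reflections, each batch returns `non` with probability at least $0.95$. So $t_c$ errs under $f$ with probability less than $1/3$. This proves the first bound.

For the second, Lemmas 3 and 4(a) give $\mu_{\psi_1}\ge\sqrt m\,\Delta(f)/(4d)\ge\sqrt m/(36dn)$. This is at least $1200$ once $m$ exceeds a constant times $d^2n^2$. □

## 5 LOWER BOUND

We perturb $u$ on a few random corner boxes. The boxes are drawn so that on average they reproduce the weight $w$ used by the test.

Fix $m\ge64$. Take $R,\beta,\theta,K$ from Section 4.1, and let $p=(1-\theta)/\theta$. By (9), $\beta\ln m=dp$. If $\beta\le1/3$ then $p\ge1/2$, and otherwise $dp\ge1$. In both cases $dp\ge1/2$ and $(d+1)p\ge1$.

Let $s$ have independent coordinates. Each is exponential with rate $\beta$ with probability $p$, and is otherwise $0$. Direct integration gives $E[e^{\theta s_i}1_{s_i\le y}]=\frac\beta\theta e^{(1-\theta)y}$ for $y\ge0$. Hence

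$$E\big[|B_s|^{-\theta}1_{B_s}(x)\big]=w(x)/K^d.\tag{14}$$

Let $\mathcal E=\{s\in\mathbb R_+^d:dp-\frac14\le\beta[s]\le dp\}$. For $s\in\mathcal E$,

$$m^{-1}\le|B_s|\le m^{-1/2},\qquad|B_s|^\beta\le e^{1/4}m^{-\beta}.\tag{15}$$

Define

$$\varrho(s,s')\stackrel{\rm def}{=}\frac{|B_s\cap B_{s'}|}{\sqrt{|B_s||B_{s'}|}}=e^{-|s-s'|_1/2},\qquad\bar\varrho\stackrel{\rm def}{=}\sup_{s'\in\mathcal E}E[\varrho(s,s')\mid s\in\mathcal E].$$

**Lemma 13.** *For an absolute constant $C_0\ge1$, we have $\bar\varrho\le C_0d^{3/2}/R^2$.*

*Proof.* The number of nonzero coordinates of $s$ is binomial. It equals its mode $k=\lfloor(d+1)p\rfloor\ge1$ with probability at least $1/(d+1)$. Given this, $\beta[s]$ has the Gamma$(k,1)$ law. By Stirling's formula, its density is $\Omega(k^{-1/2})$ on $[\frac14,\infty)\cap[k-2,k+1]$, and this set contains $[dp-\frac14,dp]$. So $P(\mathcal E)=\Omega(d^{-3/2})$.

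For $s'\in\mathcal E$, use (14), (15) and $\int_{B_{s'}}w=|B_{s'}|^\theta$ to get

$$E[\varrho(s,s')1_{\mathcal E}(s)]\le e^{1/8}m^{-\beta/2}\,\frac{|B_{s'}|^{\theta-1/2}}{K^d}\le\frac{e^{1/4}}{R^2}.\qquad\square$$

Let $M=\lceil R/(16C_0d^{3/2})\rceil$. Either $M=1$ or $M\le R/(8C_0d^{3/2})$. In both cases,

$$M\le\sqrt m/8,\qquad M^2\bar\varrho\le1.\tag{16}$$

Let $\bar s=(s^1,\dots,s^M)$ consist of independent copies of $s$ conditioned on $\mathcal E$. Put $\Upsilon_{\bar s}(s')=\sum_j\varrho(s^j,s')$. Call $\bar s$ *spread* if $\Upsilon_{\bar s}\le20d$ on all of $\mathcal E$.

**Lemma 14.** *The tuple $\bar s$ is spread with probability at least $0.99$.*

*Proof.* This is clear if $M=1$. Otherwise $M\bar\varrho\le1/(8R)$. For a fixed $s'\in\mathcal E$, the Chernoff bound gives

$$P\big(\Upsilon_{\bar s}(s')\ge10d\big)\le\Big(\frac{eM\bar\varrho}{10d}\Big)^{10d}\le(10dR)^{-10d}.$$

Pick one point of $\mathcal E$ from each grid cube of side $1/d$ that meets $\mathcal E$. By (10), there are at most $(5d^2)^dR^2$ such points. Within a cube, $\Upsilon_{\bar s}$ varies by a factor of at most $\sqrt e<2$. A union bound completes the proof. □

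Let $\delta=1/(200d)$, and define

$$f_{\bar s}\stackrel{\rm def}{=}1+\sum_{j=1}^M\sqrt{\frac\delta{m|B_{s^j}|}}\,\big(1_{B_{s^j}}-|B_{s^j}|\big).$$

**Lemma 15.** *Every $f_{\bar s}$ is a decreasing density. For an absolute constant $C_1\ge1$, it satisfies $N^*(f_{\bar s})\le n$ for every integer $n\ge C_1d^{5/2}m/R$.*

*Proof.* Write $f_{\bar s}=1+F-\bar F$, where $F$ is the sum of the weighted indicators and $\bar F=\int F$. By (15) and (16),

$$\bar F^2\le\delta M^2m^{-3/2}\le\frac{\delta M}{8m}<1.$$

So $f_{\bar s}$ is a decreasing density.

The function $\lambda$ is superadditive, and each weight is at most $1$. Thus $\int\lambda(F)\ge\delta M/m$. Since $\lambda(F)\le4\lambda(|F-\bar F|)+4\bar F^2$, we get $\Delta(f_{\bar s})\ge\delta M/(8m)$. Now apply Lemma 3. □

**Theorem 16.** *For all $n,d\ge1$ and every test $t$, there is a decreasing $f\in\mathcal M_d^-$ with $N^*(f)\le n$ and*

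$$N^t(f)=\Omega\big(d^{-5}\,\Phi(n,d)\big),$$

*where the implied constant is absolute.*

*Proof.* Let $m=\lfloor\Phi(n,d)/(C_1^2d^5)\rfloor$. If $m<64$, take $f$ uniform on a corner box of volume $1/4$. Then $N^t(f)\ge N^*(f)=1$, which suffices.

Suppose $m\ge64$. The definition of $\Phi$ gives $m^{2-\beta}\le n^2K^d/(C_1^2d^5)$, that is, $n\ge C_1d^{5/2}m/R$. By Lemma 15, every $f_{\bar s}$ has $N^*(f_{\bar s})\le n$.

Draw $\bar s$ conditioned on being spread, and then draw $m$ samples from $f_{\bar s}$. Let $f_{\rm ave}$ be their joint density. For any two tuples $\bar s$ and $\bar s'$,

$$\int f_{\bar s}f_{\bar s'}\le1+\frac\delta m\sum_{j=1}^M\Upsilon_{\bar s}(s'^j).$$

In the next display, $\bar s$ is conditioned on being spread and the independent tuple $\bar s'$ is not. We have

$$\begin{aligned}\int f_{\rm ave}^2&\overset{(a)}\le\frac1{0.99}\,E\exp\Big(\delta\sum_j\Upsilon_{\bar s}(s'^j)\Big)\\&\overset{(b)}\le\frac1{0.99}(1+2\delta M\bar\varrho)^M\\&\overset{(c)}\le\frac{e^{2\delta}}{0.99}<1.03.\end{aligned}$$

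Here (a) removes the conditioning on $\bar s'$ by Lemma 14. Step (b) uses the independence of the $s'^j$, together with $\delta\Upsilon_{\bar s}\le1$ and $e^y\le1+2y$ on $[0,1]$. Step (c) uses (16).

The total variation distance between $f_{\rm ave}$ and $m$ uniform samples is therefore at most $\frac12\sqrt{0.03}<\frac13$. So with $m$ samples, $t$ errs with probability at least $1/3$ under $u$ or under some $f_{\bar s}$. In either case, some $f_{\bar s}$ has $N^t(f_{\bar s})>m$. □
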